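\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\RSFP}{{\rm RSFP}}
\newcommand{\EB}{{\rm EB}}

\title{Global error bounds for robust split feasibility problems:\\
an exact criterion and a trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust split feasibility problem asks for a point of a polyhedron that every matrix in an uncertainty set maps into a convex cone. This paper studies when such a problem has a global error bound, and when that property can be verified. For the uncertainty sets and cones in common use there are three cases. If both are polyhedral, the bound always holds. If exactly one is polyhedral, the bound holds if and only if Abadie's condition is satisfied at one relative interior point of the solution set, of its recession cone, and of each of their facets. No Slater or boundedness assumption is needed. For linear constraints with ellipsoidal uncertainty, and for linear matrix inequalities, this criterion reduces to two equalities between dimensions. If neither set is polyhedral, deciding whether the bound holds is coNP-hard, for every fixed semialgebraic pair. The semialgebraic pairs for which the criterion is exact are characterized completely. As a by-product, the cone of positive maps between two non-polyhedral semialgebraic proper cones is never facially exposed.
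\end{abstract}

\section{Introduction}\label{sec:1}

A split feasibility problem, in the terminology of \cite{CE}, asks for a point of a closed convex set $C\subseteq\R^n$ that a given matrix maps into a closed convex set $Q\subseteq\R^m$. Suppose that the matrix is only known to belong to a family $\mathcal U=\{A_\omega:\omega\in\Omega\}$, and that the constraint must hold whichever member occurs, as is customary in robust optimization \cite{BEN,BN}. The problem then becomes
$$
  \hbox{find $x\in C$ with $A_\omega x\in Q$ for every $\omega\in\Omega$.}\leqno(\RSFP)
$$
Let $S$ denote its solution set. Uderzo \cite{Ud} measured the violation of the constraints by
$$
  \nu(x)=\max_{\omega\in\Omega}\dist{A_\omega x}{Q}+\dist{x}{C}
$$
and asked when a \emph{global error bound} holds, that is, when for some $\tau>0$
$$
  \dist{x}{S}\le\tau\,\nu(x),\qquad\forall x\in\R^n.\leqno(\EB)
$$
Estimates of this kind underlie exact penalization and the linear convergence of projection methods.

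Sufficient conditions for $(\EB)$ were given in \cite{Ud}, and the question of an exact condition was left open. The main one is the positivity of a constant $\tau_{\mathcal U}$, the infimum of the norms of the subgradients of $\nu$ outside $S$. By the general theory \cite{AC}, this condition is in fact also necessary.\footnote{The example against necessity in the May 2025 preprint of \cite{Ud} takes the normal cone to a half-plane to be a half-plane. With the correct normal ray one finds $\tau_{\mathcal U}=1$.} Like the other general characterizations \cite{KL,LP}, however, it requires an estimate that is uniform over a continuum of points, and it provides no procedure for checking that estimate. Dual characterizations for uncertain linear inequalities are given in \cite{CJ}. The substantial question is whether $(\EB)$ can be recognized by a finite test on the data.

Exact answers of a simpler form are known for a few classes of systems without uncertainty: linear inequalities \cite{Ho}, convex quadratic inequalities \cite{Li}, and a single Lorentz cone constraint \cite{NY}. For more general conic systems there are sufficient conditions of Slater type \cite{DH,Ro,Zh}. There are also H\"olderian and weaker estimates, whose constants depend on the size of $x$ \cite{LLP,Lo,NLL,St}.

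The present paper treats the case in which $C$ is a polyhedron, $Q$ is a cone, and $A_\omega$ depends affinely on $\omega$. The answer is governed by the pair $(\Omega,Q)$.
\begin{itemize}
\item[(I)] If $\Omega$ and $Q$ are both polyhedral, every solvable instance satisfies $(\EB)$. This is Hoffman's theorem. No other semialgebraic pair has this property.
\item[(II)] If one of them is polyhedral, $(\EB)$ is equivalent to a first-order test at finitely many points (Theorem \ref{thm:robust}), provided the other satisfies a mild facial condition. That condition holds for the Lorentz, semidefinite, exponential and power cones and their products. It also holds for every uncertainty set defined by finitely many strictly feasible differentiable convex inequalities. The test is exact for no other semialgebraic pair (Theorem \ref{thm:tri}).
\item[(III)] If neither is polyhedral, deciding $(\EB)$ is coNP-hard, for \emph{every fixed} semialgebraic pair (Theorem \ref{thm:hard}). This applies already to a disc and the Lorentz cone in $\R^3$, although the robust problem itself is then tractable.
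\end{itemize}
The criterion in (II) appears to be new even without uncertainty, where it covers linear matrix inequalities and exponential cone systems.

Several ideas are borrowed. The closest precedent for (II) is Pataki's work \cite{Pa1,Pa2}, which decides a different property, strong duality for all objectives, by inspecting one relative interior point of a system over a nice cone. The facial condition used here weakens Louren\c co's amenability \cite{Lo}. Moving towards an interior point is Robinson's device \cite{Ro}, and recession analysis of global error bounds appears in \cite{BD,Zh}. The reduction in (III) rests on the hardness of quadratic programming with one negative eigenvalue \cite{PV}. It is written out by means of a parabolic shadow of the Klee--Minty cube, for which see \cite{GHOT}. The two main new ingredients are the removal of faces of codimension at least two from an error bound (Proposition \ref{pro:main}) and the fact that any two curved data produce a constraint that the residual detects only at second order (Lemma \ref{lem:gadget}).

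Section \ref{sec:2} fixes the assumptions and introduces the test and the facial condition. Section \ref{sec:3} proves the criterion and illustrates it. Section \ref{sec:4} treats the non-polyhedral case and completes the classification. Section \ref{sec:5} records what remains open.

The notation is as follows. All spaces are Euclidean. The symbols $\ri Z$, $\aff Z$, $\spn Z$ and $Z^\infty$ denote the relative interior, affine hull, linear span and recession cone of a convex set $Z$, and $\Tang{x}{Z}$ is its tangent cone at $x$. Faces are nonempty by convention, and a \emph{facet} of $Z$ is a face of dimension $\dim Z-1$. For a real number $t$, put $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The directional derivative of $\rho$ is $\rho'(x;v)$. For nonnegative functions, $f\asymp g$ means that each is everywhere bounded by a constant multiple of the other.

\section{Preliminaries}\label{sec:2}

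\subsection{Standing assumptions}

Unless otherwise stated, the data satisfy the following.
\begin{itemize}
\item[$(a_0)$] $C\subseteq\R^n$ is a nonempty polyhedron, and $Q\subseteq\R^m$ is a closed, convex, pointed cone different from $\{0\}$.
\item[$(a_1)$] $\Omega\subseteq\R^d$ is compact and convex with nonempty interior, and $\omega\mapsto A_\omega$ is affine.
\end{itemize}
Every nonempty compact convex set of matrices has a parametrization as in $(a_1)$. The case $d=0$ means that there is no uncertainty. Uncertain constant terms are obtained by letting $C$ fix one coordinate at the value $1$.

The pair $(\Omega,Q)$ is called a \emph{model}. An \emph{instance} of the model is a choice of $n$, $C$ and $\omega\mapsto A_\omega$, and it is \emph{solvable} if $S\ne\varnothing$. Replacing $C$ by $C^\infty$ gives the \emph{recession instance}, whose residual is denoted by $\nu_\infty$. When $S\ne\varnothing$, the zero set of $\nu_\infty$ is $S^\infty$.

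\subsection{Tools from convex analysis}

Standard facts on faces and directional derivatives are used freely \cite{Rock}. In particular, each point of a closed convex set lies in the relative interior of exactly one face. A face $F$ of a closed convex cone $K$ is a closed convex cone with $F=K\cap\spn F$. If $x$ lies in the relative interior of a facet of $Z$, then $\Tang{x}{Z}$ is a closed half-space of $\spn(Z-x)$, whose boundary is parallel to that facet. A sublinear function that vanishes on a subspace is invariant under translations by that subspace. Two classical theorems are also needed.
\begin{itemize}
\item \emph{Hoffman's theorem} \cite{Ho}. If $\ell_1,\dots,\ell_k$ are affine functions and $P=\{x:\ell_j(x)\le0\ \forall j\}$ is nonempty, then $\dist{\cdot}{P}\asymp\sum_j(\ell_j)_+$.
\item \emph{Klee's theorem} \cite{Kl}. A compact convex set that is not a polytope has a two-dimensional linear image that is not a polytope. It also has a two-dimensional affine section that is not a polytope.
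\end{itemize}

\subsection{Abadie's condition and the facet test}

A \emph{residual} for a nonempty set $Z\subseteq\R^n$ is a convex function $\rho:\R^n\to[0,+\infty)$ whose zero set is $Z$. For $x\in Z$, the function $\rho'(x;\cdot)$ is finite, nonnegative and sublinear. It vanishes on $\Tang{x}{Z}$, and
\begin{equation}\label{eq:minor}
  \rho(y)\ge\rho'(x;y-x),\qquad\forall y\in\R^n.
\end{equation}

\begin{definition}
A residual $\rho$ for $Z$ satisfies \emph{Abadie's condition} at $x\in Z$ if $\rho'(x;v)=0$ implies $v\in\Tang{x}{Z}$. It \emph{passes the facet test} if Abadie's condition holds at some point of $\ri Z$ and at some point in the relative interior of each facet of $Z$.
\end{definition}

Both properties are unchanged when $\rho$ is replaced by a residual $\tilde\rho\asymp\rho$. At a point $x\in Z$, the directional derivative of $\dist{\cdot}{Z}$ is $\dist{\cdot}{\Tang{x}{Z}}$. Hence
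\begin{equation}\label{eq:necess}
  \dist{\cdot}{Z}\le\tau\rho\ \hbox{ near $x$}\quad\Longrightarrow\quad\hbox{Abadie's condition holds at $x$.}
\end{equation}
For $(\RSFP)$ the condition can be written in terms of the data. Given $x\in S$, define the linearized cone
$$
  \Lambda(x)=\{v\in\Tang{x}{C}:\ A_\omega v\in\Tang{A_\omega x}{Q}\ \ \forall\omega\in\Omega\}.
$$
The corresponding cone for the recession instance is denoted by $\Lambda_\infty(\cdot)$.

\begin{lemma}\label{lem:lin}
For $x\in S$ one has $\Lambda(x)=\{v:\nu'(x;v)=0\}$. Thus $\nu$ satisfies Abadie's condition at $x$ if and only if $\Lambda(x)=\Tang{x}{S}$.
\end{lemma}

\begin{proof}
As $\lambda\downarrow0$, the continuous functions $\omega\mapsto\lambda^{-1}\dist{A_\omega(x+\lambda v)}{Q}$ decrease pointwise to $\dist{A_\omega v}{\Tang{A_\omega x}{Q}}$. By Dini's theorem, their maxima over $\Omega$ tend to $0$ exactly when this limit vanishes identically. Likewise, $\lambda^{-1}\dist{x+\lambda v}{C}$ tends to $0$ exactly when $v\in\Tang{x}{C}$.
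\end{proof}

\subsection{Polyhedrally amenable cones}

\begin{definition}\label{def:pam}
A closed convex cone $K$ is \emph{polyhedrally amenable} if for every face $F$ of $K$ there are a polyhedral cone $P$, with $F\subseteq P\subseteq\spn F$, and a constant $\kappa$ such that
$$
  \dist{y}{F}\le\kappa\,\dist{y}{K},\qquad\forall y\in P.
$$
If $P=\spn F$ can always be taken, $K$ is \emph{amenable} in the sense of \cite{Lo}.
\end{definition}

Polyhedral, Lorentz and positive semidefinite cones are amenable \cite{Lo}, and so are all hyperbolicity cones \cite{LRS}. The uncertainty set enters through the cone
$$
  \Omega^+=\{\varphi:\R^d\to\R\ \hbox{ affine}:\ \varphi\ge0\hbox{ on }\Omega\}\subseteq\R^{d+1}.
$$
This cone is closed, convex and pointed, and it is polyhedral when $\Omega$ is. Adding the constant $\max_\Omega\varphi_-$ to $\varphi$ produces an element of $\Omega^+$. Moreover $\max_\Omega\varphi_-\le\max_\Omega|\varphi-\psi|$ for every $\psi\in\Omega^+$. Therefore
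\begin{equation}\label{eq:omegaplus}
  \max_{\omega\in\Omega}\varphi(\omega)_-\asymp\dist{\varphi}{\Omega^+}.
\end{equation}

\begin{lemma}\label{lem:class}
\begin{itemize}
\item[(i)] Finite products preserve amenability and polyhedral amenability.
\item[(ii)] A closed convex cone whose proper faces are polyhedral is polyhedrally amenable. This includes every closed convex cone in $\R^3$.
\item[(iii)] Let $\Omega=\{\omega:f_i(\omega)\le0,\ i=1,\dots,r\}$, where the $f_i$ are differentiable convex functions that are all negative at some point. Then $\Omega^+$ is polyhedrally amenable.
\item[(iv)] If $\Omega$ is \emph{smooth}, meaning that its normal cone at each boundary point is a ray, then $\Omega^+$ is amenable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A face of a product is a product of faces. Take the product of the corresponding cones $P$.

(ii) Take $P=F$ for a proper face, and $P=\spn K$ for $F=K$. Closed convex cones of dimension at most two are polyhedral.

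(iii) Let $F$ be a proper face of $\Omega^+$ and let $\varphi\in\ri F$. Affine functions that are positive on $\Omega$ are interior to $\Omega^+$, so $\varphi(\omega_0)=0$ for some $\omega_0\in\Omega$. Then $F$ is a face of $\{\psi\in\Omega^+:\psi(\omega_0)=0\}$. The map $\psi\mapsto-\nabla\psi$ identifies the latter cone with the normal cone to $\Omega$ at $\omega_0$, which is generated by the active gradients. Hence $F$ is polyhedral, and (ii) applies.

(iv) By the same argument, a nonzero proper face is a ray $\R_+\varphi$. Since $\Omega^+$ is pointed, one can take $\kappa=\|\varphi\|/\dist{-\varphi}{\Omega^+}$.
\end{proof}

\section{An exact condition for error bounds}\label{sec:3}

The criterion is first proved for a conic system. Let $K$ be a closed convex cone and let $G(x)=Lx+g$ be an affine map. Suppose that $S=G^{-1}(K)$ is nonempty. Then $S^\infty=L^{-1}(K)$, and
$$
  \rho(x)=\dist{G(x)}{K},\qquad\rho_\infty(x)=\dist{Lx}{K}
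$$
are residuals for $S$ and $S^\infty$, respectively.

\begin{proposition}\label{pro:main}
Suppose that $K$ is polyhedrally amenable and that $\rho$ passes the facet test. Let $\bar x\in\ri S$ be a point at which Abadie's condition holds. Then there is $c>0$ such that
\begin{equation}\label{eq:key}
  \dist{x}{S}\le c\rho(x)+\min\{1,c\rho(x)\}\,\dist{x-\bar x}{S^\infty},\qquad\forall x\in\R^n.
\end{equation}
If $K$ is amenable, Abadie's condition at $\bar x$ alone is sufficient.
\end{proposition}

\begin{proof}
Put $H=\aff S$ and $V=H-\bar x$, so that $\Tang{\bar x}{S}=V$.

\smallskip\noindent\emph{Step 1: the distance to $H$.}
By Abadie's condition, $\rho'(\bar x;\cdot)$ vanishes exactly on $V$. It is thus invariant under translations by $V$ and positive on the unit sphere of $V^\perp$. Compactness and \eqref{eq:minor} give $c_0$ with
\begin{equation}\label{eq:hull}
  \dist{x}{H}\le c_0\rho(x),\qquad\forall x\in\R^n.
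\end{equation}
If $\dim H=0$, this proves the assertion. Assume from now on that $\dim H\ge1$.

\smallskip\noindent\emph{Step 2: an estimate with additional linear terms.}
Let $F$ be the face of $K$ with $G(\bar x)\in\ri F$. Since $\bar x\in\ri S$, one has $G(S)\subseteq F$. It follows that $G(H)\subseteq\spn F$ and, as $F$ is a closed cone, that $L(S^\infty)\subseteq F$. Choose $r>0$ such that $G(\bar x)+e\in F$ for all $e\in\spn F$ with $\|e\|\le r$. Then
\begin{equation}\label{eq:margin}
  G(z)+e\in F\qquad\hbox{whenever }z\in\bar x+S^\infty,\ e\in\spn F,\ \|e\|\le r.
\end{equation}
For $z\in\bar x+S^\infty$ and $x\in H$ define
$$
  \gamma_z(x)=\min\Big\{\lambda\ge0:\ \frac{x+\lambda z}{1+\lambda}\in S\Big\}.
$$
Since $z\in\ri S$, the gauge $j_z$ of $S-z$ is finite and continuous on $V$. One has $\gamma_z(x)=(j_z(x-z)-1)_+$, so $\gamma_z$ is continuous on $H$.

Let $x\in H\setminus S$ and $\lambda=\dist{G(x)}{F}/r>0$. Write $G(x)=f+\lambda e$, with $f\in F$, $e\in\spn F$ and $\|e\|=r$. By \eqref{eq:margin},
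$$
  G(x)+\lambda G(z)=f+\lambda(G(z)+e)\in F.
$$
Hence $\gamma_z(x)\le\dist{G(x)}{F}/r$, an inequality that is trivial for $x\in S$.

Let $P=\{y\in\spn F:\langle w_j,y\rangle\le0,\ j=1,\dots,k\}$ and $\kappa$ be as in Definition \ref{def:pam}, with $k=0$ in the amenable case. Projection onto $P$ gives
$$
  \dist{y}{F}\le\kappa\,\dist{y}{K}+(1+\kappa)\dist{y}{P}.
$$
Put $\ell_j(x)=\langle w_j,G(x)\rangle$, so that $\ell_j\le0$ on $S$. Hoffman's theorem for $P$, in the space $\spn F$, now yields
\begin{equation}\label{eq:extra}
  \gamma_z(x)\le c_1\Big(\rho(x)+\sum_{j=1}^k\ell_j(x)_+\Big),\qquad\forall x\in H,
\end{equation}
where $c_1$ does not depend on $z$. Discard those $\ell_j$ that vanish identically on $H$. For the others, the set $S_j=\{x\in S:\ell_j(x)=0\}$ is either empty or a proper face of $S$.

\smallskip\noindent\emph{Step 3: terms that come from facets.}
Suppose that $S_j$ is a facet, and let Abadie's condition hold at $x_j\in\ri S_j$. Write $\ell_j^0$ for the linear part of $\ell_j$, which is nonzero on $V$. The function $\rho'(x_j;\cdot)$ vanishes on $\spn(S_j-x_j)=V\cap\ker\ell_j^0$. Choose $v_j\in V$ with $\ell_j^0(v_j)=1$. Then $v_j\notin\Tang{x_j}{S}$, so $\alpha_j=\rho'(x_j;v_j)>0$. If $x\in H$ and $\ell_j(x)>0$, then $x-x_j-\ell_j(x)v_j\in V\cap\ker\ell^0_j$, and \eqref{eq:minor} gives
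$$
  \rho(x)\ge\rho'(x_j;x-x_j)=\alpha_j\ell_j(x).
$$
These terms of \eqref{eq:extra} can therefore be absorbed into $\rho$. Let $J$ be the set of the remaining indices, for which $S_j$ is empty or $\dim S_j\le\dim H-2$. With $c_2$ independent of $z$,
\begin{equation}\label{eq:extra2}
  \gamma_z(x)\le c_2\Big(\rho(x)+\sum_{j\in J}\ell_j(x)_+\Big),\qquad\forall x\in H.
\end{equation}

\smallskip\noindent\emph{Step 4: the other terms can be dropped.}
Fix $z\in\bar x+S^\infty$. The set $N=\bigcup_{j\in J}\aff(S_j\cup\{z\})$ is a finite union of proper affine subspaces of $H$, so $H\setminus N$ is dense in $H$. Let $x\in H\setminus(N\cup S)$, and put
$$
  \gamma=\gamma_z(x)>0,\qquad x'=\frac{x+\gamma z}{1+\gamma}\in S.
$$
Since $x-z=(1+\gamma)(x'-z)$ and $x\notin N$, the point $x'$ belongs to no $S_j$ with $j\in J$. Thus $\ell_j(x')<0$ for all $j\in J$. For small $\theta\in(0,1)$, the same strict inequalities hold at $x_\theta=x'+\theta(x-x')$.

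Now $j_z(x'-z)=1$ and $x_\theta-z=(1+\theta\gamma)(x'-z)$, so $\gamma_z(x_\theta)=\theta\gamma$. By convexity, $\rho(x_\theta)\le\theta\rho(x)$. Inequality \eqref{eq:extra2} at $x_\theta$ therefore gives $\gamma_z(x)\le c_2\rho(x)$. This is trivial on $S$, and by continuity it holds on all of $H$. Consequently,
\begin{equation}\label{eq:onH}
  \dist{x}{S}\le\frac{\gamma_z(x)}{1+\gamma_z(x)}\,\|x-z\|\le\min\{1,c_2\rho(x)\}\,\|x-z\|,\qquad\forall x\in H.
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.}
Given $x\in\R^n$, let $\hat x$ be its projection onto $H$. By \eqref{eq:hull}, one has $\|x-\hat x\|\le c_0\rho(x)$ and $\rho(\hat x)\le(1+c_0\|L\|)\rho(x)$. Also $\|\hat x-z\|\le\|x-z\|$. Apply \eqref{eq:onH} at $\hat x$ and minimize over $z\in\bar x+S^\infty$ to obtain \eqref{eq:key}.
\end{proof}

\begin{theorem}[Conic systems]\label{thm:conic}
Let $K$ be polyhedrally amenable and let $S=G^{-1}(K)\ne\varnothing$.
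\begin{itemize}
\item[(i)] On every bounded set there is an estimate $\dist{\cdot}{S}\le\tau\rho$ if and only if $\rho$ passes the facet test.
\item[(ii)] There is such an estimate on $\R^n$ if and only if both $\rho$ and $\rho_\infty$ pass the facet test.
\end{itemize}
If $K$ is amenable, the facets may be omitted from the tests. In all cases the test points may be chosen arbitrarily in the respective relative interiors.
\end{theorem}

\begin{proof}
(i) Sufficiency follows from \eqref{eq:key}. Necessity follows from \eqref{eq:necess}, which gives Abadie's condition at every point of $S$.

(ii) Suppose that both tests are passed. Part (i), applied to $\rho_\infty$ on the unit ball, and positive homogeneity give $c'$ with $\dist{\cdot}{S^\infty}\le c'\rho_\infty$ on $\R^n$. Since $L(x-\bar x)=G(x)-G(\bar x)$,
$$
  \dist{x-\bar x}{S^\infty}\le c'\big(\rho(x)+\|G(\bar x)\|\big).
$$
Substitution in \eqref{eq:key} proves the global estimate, with $\tau=c+c'+cc'\|G(\bar x)\|$.

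Conversely, suppose that $\dist{\cdot}{S}\le\tau\rho$ on $\R^n$. Given $h\in\R^n$ and $\lambda>0$, there is $y_\lambda\in S$ with
$$
  \|\lambda h-y_\lambda\|\le\tau\rho(\lambda h)\le\tau\big(\lambda\rho_\infty(h)+\|g\|\big).
$$
As $\lambda\to\infty$, the points $y_\lambda/\lambda$ have a cluster point $y\in S^\infty$, and $\|h-y\|\le\tau\rho_\infty(h)$. Thus $\dist{\cdot}{S^\infty}\le\tau\rho_\infty$. By \eqref{eq:necess}, Abadie's condition holds at every point of $S$ and of $S^\infty$.

The final assertions follow from the last sentence of Proposition \ref{pro:main} and from the fact that necessity was obtained at every point.
\end{proof}

\begin{theorem}[Robust problems]\label{thm:robust}
Suppose that $\Omega^+$ and $Q$ are polyhedrally amenable, and that $\Omega$ or $Q$ is polyhedral. Then a solvable instance of $(\RSFP)$ satisfies $(\EB)$ if and only if both $\nu$ and $\nu_\infty$ pass the facet test.
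\end{theorem}

\begin{proof}
Write $C=\{x:Ex+e\in\R^l_+\}$, so that $C^\infty=\{x:Ex\in\R^l_+\}$. By Hoffman's theorem,
$$
  \dist{x}{C}\asymp\dist{Ex+e}{\R^l_+},\qquad\dist{x}{C^\infty}\asymp\dist{Ex}{\R^l_+}.
$$
If $\Omega$ is a polytope with vertices $\omega_1,\dots,\omega_p$, the maximum defining $\nu$ is attained at a vertex, by convexity. In this case take
$$
  K=Q^p\times\R^l_+,\qquad G(x)=(A_{\omega_1}x,\dots,A_{\omega_p}x,\,Ex+e).
$$
If $Q=\{y:\langle h_i,y\rangle\ge0,\ i=1,\dots,p\}$, let $\varphi_{i,x}$ be the affine function $\omega\mapsto\langle h_i,A_\omega x\rangle$. Hoffman's theorem and \eqref{eq:omegaplus} give
$$
  \max_{\omega\in\Omega}\dist{A_\omega x}{Q}\asymp\max_i\max_{\omega\in\Omega}\varphi_{i,x}(\omega)_-\asymp\max_i\dist{\varphi_{i,x}}{\Omega^+}.
$$
In this case take $K=(\Omega^+)^p\times\R^l_+$ and $G(x)=(\varphi_{1,x},\dots,\varphi_{p,x},\,Ex+e)$.

In both cases $\nu\asymp\rho$ and $\nu_\infty\asymp\rho_\infty$, and $K$ is polyhedrally amenable by Lemma \ref{lem:class}(i). Theorem \ref{thm:conic} completes the proof.
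\end{proof}

\begin{corollary}[A dimension count]\label{cor:dim}
Suppose that either $Q$ is polyhedral and $\Omega$ is smooth, or $\Omega$ is a polytope and $Q$ is amenable. For a solvable instance, choose any $\bar x\in\ri S$ and $\bar h\in\ri S^\infty$. Then $(\EB)$ holds if and only if
$$
  \dim\Lambda(\bar x)=\dim S\qquad\hbox{and}\qquad\dim\Lambda_\infty(\bar h)=\dim S^\infty.
$$
The first equality alone characterizes error bounds on bounded sets.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:class}(i) and (iv), the cone $K$ in the preceding proof is amenable, so only $\bar x$ and $\bar h$ have to be tested. The cone $\Lambda(\bar x)$ contains the subspace $\Tang{\bar x}{S}$, whose dimension is $\dim S$. The two coincide exactly when their dimensions do. The same holds at $\bar h$. Apply Lemma \ref{lem:lin} and Theorem \ref{thm:conic}.
\end{proof}

\begin{remark}[Cost of the test]\label{rem:cost}
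Call a \emph{query} on a convex set $Z\subseteq\R^n$ the following convex feasibility problem: given an affine function $\ell$, find a point of $Z$ at which $\ell>0$, or report that there is none.

At most $2n+1$ queries determine $\aff Z$ and a point of $\ri Z$. Start from one point of $Z$, and maintain a list of affinely independent points of $Z$ and a list of independent affine functions vanishing on $Z$. Query $\pm\ell$ for an $\ell$ that vanishes at the listed points and is independent of the listed functions. Each round extends one of the lists. After $n$ rounds, the barycentre of the listed points lies in $\ri Z$.

At a test point $x$, the cone $\Tang{x}{S}$ is described by at most $2n$ linear inequalities. Hence $2n$ queries on $\Lambda(x)$ decide Abadie's condition. Only $S$ and those of $S_1,\dots,S_k$ that are facets were used in Proposition \ref{pro:main}. Given the $k$ inequalities describing $P$, each of the two tests therefore takes at most $(k+1)(4n+1)$ queries. In Corollary \ref{cor:dim} one has $k=0$. If $Q$ is given by $p$ linear inequalities and $\Omega$ is as in Lemma \ref{lem:class}(iii), with linearly independent active gradients, the proper faces of $\Omega^+$ are simplicial and $k\le pd$.
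\end{remark}

\begin{remark}
Since products are allowed in Theorem \ref{thm:conic}, it also covers systems that combine robust constraints of the two kinds considered in Theorem \ref{thm:robust}. Compact convex sets $D$, such as balls, can be included as domains or certain targets whenever the cone $\widehat D$ generated by $D\times\{1\}$ is polyhedrally amenable. Indeed, the inequality $\|y-w\|\le\|y-\lambda w\|+|\lambda-1|\,\|w\|$, for $w\in D$, shows that $\dist{y}{D}\asymp\dist{(y,1)}{\widehat D}$.
\end{remark}

The next examples show that neither the recession instance nor the facets can be left out.

\begin{example}
Let $\Omega$ be the unit disc, $Q=\R_+$, $C=\{(x_0,x_1,x_2):x_0=1\}$, and
$$
  A_\omega x=x_0+(1+\omega_1)x_1+\omega_2x_2.
$$
Then $S=\{x\in C:x_2^2\le1+2x_1\}$, and the first equality of Corollary \ref{cor:dim} holds because $\dim S=\dim C$. The cone $S^\infty$ is the ray through $\bar h=(0,1,0)$, whereas $\Lambda_\infty(\bar h)$ is the plane $\{v_0=0\}$. So there is an error bound on each bounded set, but no global one.
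\end{example}

\begin{example}
Let $\Omega=\{\omega\in\R^2:\omega_1\ge0,\ \omega_1^2\le\omega_2\le1\}$, $Q=\R_+$, $C=\{(x_0,x_1):x_0=1\}$, and $A_\omega x=\omega_2x_0-\omega_1x_1$. Theorem \ref{thm:robust} applies, by Lemma \ref{lem:class}(iii). Both $S=\{x\in C:x_1\le0\}$ and $S^\infty$ are half-lines, so both dimension equalities hold. However, $\nu(1,x_1)=x_1^2/4$ for $0\le x_1\le2$. Abadie's condition fails at the facet $\{(1,0)\}$, and $(\EB)$ fails with it.
\end{example}

\section{Error bounds in the non-polyhedral case}\label{sec:4}

In this section $\Omega$ and $Q$ are semialgebraic. The starting point is that a curved planar set can be enclosed between an ellipse and a branch of a hyperbola that osculate each other.

\begin{lemma}\label{lem:planar}
Let $D$ be a compact, convex, semialgebraic subset of a plane, and suppose that $D$ is not a polytope. Then there are affine coordinates $(t,s)$ in which, for all sufficiently large $\mu$,
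\begin{equation}\label{eq:sandwich}
  \{(t,s):t^2\le s-\mu s^2\}\ \subseteq\ D\ \subseteq\ \{(t,s):s\ge0,\ t^2\le s+\mu s^2\}.
\end{equation}
\end{lemma}

\begin{proof}
The set $D$ has interior points, and its boundary is a finite union of points and analytic arcs \cite[Section 2.9]{BCR}. Not all of these arcs are straight, so one of them contains a point of nonzero curvature. In suitable affine coordinates centred there, $D$ is locally the epigraph of a function $t^2+\beta t^3+O(t^4)$. Replacing the coordinate $t$ by $t+\beta s/2$ removes the cubic term. Thus, near the origin, $D=\{s\ge f(t)\}$ with $|f(t)-t^2|\le\kappa t^4$.

On the ellipse in \eqref{eq:sandwich} one has $t^2\le s\le1/\mu$. For large $\mu$ the ellipse therefore lies near the origin, and its points satisfy $f(t)\le t^2+\kappa s^2\le s$. This proves the first inclusion.

Points of $D$ near the origin satisfy $s\ge t^2-\kappa t^4\ge t^2/2$, and hence $t^2\le s+4\kappa s^2$. By convexity, $s>0$ on $D\setminus\{0\}$. On the compact part of $D$ outside an open neighbourhood of the origin, $s$ is bounded away from $0$ and $t$ is bounded. The second inclusion follows for large $\mu$.
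\end{proof}

Klee's theorem transfers this normal form to the data. If $\Omega$ is not polyhedral, there are affine functions $t,s$ on $\R^d$ such that
\begin{equation}\label{eq:Omega}
  D=\{(t(\omega),s(\omega)):\omega\in\Omega\}\quad\hbox{satisfies \eqref{eq:sandwich}.}
\end{equation}
If $Q$ is not polyhedral, apply the lemma to a non-polyhedral plane section of a compact base of $Q$. This gives vectors $q_0,q_1,q_2$ such that, for $y_0>0$ and $y=y_0q_0+y_1q_1+y_2q_2$,
\begin{equation}\label{eq:Q}
  y_1^2\le y_0y_2-\mu y_2^2\quad\Longrightarrow\quad y\in Q\quad\Longrightarrow\quad y_1^2\le y_0y_2+\mu y_2^2.
\end{equation}
When neither set is polyhedral, fix one $\mu$ that is valid for both. Put $\delta=58\mu+2$, and define $m\times3$ matrices, affine in $\omega$, by
\begin{equation}\label{eq:A}
  A_\omega(x_0,a,b)=x_0\big(1+\delta s(\omega)\big)q_0+a\,t(\omega)q_1+b\,s(\omega)q_2.
\end{equation}
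The resulting robust constraint expresses the inequality $a^2\le b$, but its residual is of second order in the violation.

\begin{lemma}\label{lem:gadget}
Let $W=[1,2]\times[1/2,5]$ and $\varepsilon(a,b)=\max_{\omega\in\Omega}\dist{A_\omega(1,a,b)}{Q}$. There is a constant $\kappa$ such that, for all $(a,b)\in W$,
\begin{equation}\label{eq:gadget}
  \varepsilon(a,b)\le\kappa\big((a^2-b)_+\big)^2,\qquad\hbox{and}\qquad\varepsilon(a,b)>0\ \hbox{ if }\ a^2>b.
\end{equation}
\end{lemma}

\begin{proof}
Write $t=t(\omega)$, $s=s(\omega)$ and $\theta=a^2-b$. The coefficients of $A_\omega(1,a,b)$ are $y_0=1+\delta s>0$, $y_1=at$ and $y_2=bs$. Since $t^2\le s+\mu s^2$ and $b\delta-\mu(a^2+b^2)\ge\delta/2-29\mu=1$,
$$
  y_0y_2-\mu y_2^2-y_1^2\ \ge\ -\theta s+\big(b\delta-\mu(a^2+b^2)\big)s^2\ \ge\ s(s-\theta).
$$
By \eqref{eq:Q}, $A_\omega(1,a,b)\in Q$ whenever $s\ge\theta$. In particular, $\varepsilon(a,b)=0$ if $\theta\le0$.

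If $0\le s<\theta$, compare with $(a,a^2)\in W$. The vector $A_\omega(1,a,a^2)$ belongs to $Q$ and differs from $A_\omega(1,a,b)$ by $\theta sq_2$. This proves the first assertion, with $\kappa=\|q_2\|$.

Suppose now that $\varepsilon(a,b)=0$. By \eqref{eq:Omega}, for each small $s>0$ there is $\omega\in\Omega$ with $s(\omega)=s$ and $t(\omega)^2=s-\mu s^2$. The second implication in \eqref{eq:Q} gives
$$
  a^2(s-\mu s^2)\le(1+\delta s)bs+\mu b^2s^2.
$$
Dividing by $s$ and letting $s\downarrow0$ yields $a^2\le b$.
\end{proof}

In the next theorem the matrices \eqref{eq:A} are fixed, apart from being extended by zero columns. The only input is the polytope $C$.

\begin{theorem}[Hardness]\label{thm:hard}
Let $(\Omega,Q)$ be a semialgebraic model in which neither set is polyhedral. From a 3-CNF formula one can compute in polynomial time a rational inequality description of a polytope $C$, such that the instance given by $C$ and \eqref{eq:A} is solvable and has the following properties.
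\begin{itemize}
\item[(i)] If the formula is unsatisfiable, $(\EB)$ holds with $\tau=1$.
\item[(ii)] If it is satisfiable, no estimate $\dist{x}{S}\le\tau\nu(x)^\beta$ with $\beta>1/2$ holds on $C$.
\end{itemize}
In particular, deciding $(\EB)$ is coNP-hard for this model.
\end{theorem}

\begin{proof}
Let the formula have $N$ variables and exactly three literals in each clause. For $u\in\R^N$, assign the value $u_k$ to the $k$-th variable and the value $1-u_k$ to its negation. Put $u_0=0$. Let $U$ be the polytope defined by
$$
  u_{k-1}/5\le u_k\le1-u_{k-1}/5,\qquad k=1,\dots,N,
$$
and by the requirement that the values of the literals in each clause add up to at least $4/5$. Then $U\subseteq[0,1]^N$ and $(1/2,\dots,1/2)\in U$. On $U$, the products
$$
  p_k(u)=\Big(u_k-\frac{u_{k-1}}5\Big)\Big(1-\frac{u_{k-1}}5-u_k\Big)
  =\Big(u_k-\frac{u_{k-1}}5\Big)-\Big(u_k^2-\frac{u_{k-1}^2}{25}\Big)
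$$
lie in $[0,1/4]$. Let $\ell(u)=\sum_{k=1}^N25^{k-N}(u_k-u_{k-1}/5)$. Telescoping gives
$$
  \pi(u):=\sum_{k=1}^N25^{k-N}p_k(u)=\ell(u)-u_N^2,\qquad\hbox{and}\qquad0\le\pi<1\ \hbox{ on }U.
$$
Put $\eta=25^{-N}/4$.

Suppose that the formula has a satisfying assignment. Set $u_k=1-u_{k-1}/5$ for each true variable and $u_k=u_{k-1}/5$ for each false one. True literals then have value at least $4/5$, so $u\in U$, and $\pi(u)=0$.

Conversely, suppose that $u\in U$ and $\pi(u)<\eta$. Then $p_k(u)<1/100$ for every $k$. The two factors of $p_k(u)$ are nonnegative and add up to at least $3/5$, so the smaller one is less than $1/30$. Thus $u_k<7/30$ or $1-u_k<7/30$. Declare the $k$-th variable true when $u_k>1/2$. Three false literals would have total value less than $7/10<4/5$, so every clause is satisfied. It follows that $\pi\ge\eta$ on $U$ when the formula is unsatisfiable.

Now define
$$
  C=\{(1,a,b,u):\ u\in U,\ \ a=1+u_N,\ \ 1+2u_N+\ell(u)-\eta\le b\le5\}.
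$$
The lower bound on $b$ equals $a^2+\pi(u)-\eta$, so $(a,b)\in W$ throughout $C$. By \eqref{eq:gadget},
$$
  S=\{(1,a,b,u)\in C:\ a^2\le b\}.
$$
This set contains the point with $u=(1/2,\dots,1/2)$ and $b=5$.

If the formula is unsatisfiable, then $S=C$, and $\dist{x}{S}\le\nu(x)$ for every $x$.

If it is satisfiable, take $u\in U$ with $\pi(u)=0$, and put $a=1+u_N$. For $0<\theta\le\eta$, the point $x_\theta=(1,a,a^2-\theta,u)$ belongs to $C$, and $\nu(x_\theta)\le\kappa\theta^2$ by \eqref{eq:gadget}. The function $a^2-b$ is Lipschitz continuous on $C$ with constant $\sqrt{17}$, so $\dist{x_\theta}{S}\ge\theta/\sqrt{17}$. Letting $\theta\downarrow0$ proves (ii).
\end{proof}

The difficulty does not come from solving these instances, since $S$ is a polytope cut by a single convex quadratic inequality. Moreover, the proof uses the robust constraint only through \eqref{eq:gadget}. It therefore applies to two further situations.

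\begin{example}[Robust least squares]
Let both $\Omega$ and the target $Q$ be the disc $\{(t,s):t^2\le s-s^2\}$. Here the target is not a cone, and the constraint is a robust least-squares constraint in the sense of \cite{EL}, with two rows and two uncertain parameters. Take $A_{(t,s)}(x_0,a,b)=(at/4,\,bs/16)$ and $(a,b)\in W$. The image of $(t,s)\in\Omega$ belongs to $Q$ if
$$
  (1-s)a^2+s\,b^2/16\le b,
$$
and for boundary points with $s>0$ this condition is also necessary. It holds for all $s\in[0,1]$ when $a^2\le b$. When $\theta=a^2-b>0$, it fails for small $s$ and holds for $s\ge4\theta/3$. Comparison with $b=a^2$ gives $\varepsilon(a,b)\le\theta^2/12$. So \eqref{eq:gadget} holds, and deciding $(\EB)$ is coNP-hard.
\end{example}

\begin{example}[Spectrahedral uncertainty]\label{ex:spec}
Let $Q=\R_+$. Let $\Omega$ consist of the pairs $(Y,r)$ in which $Y$ is a positive semidefinite $2\times2$ matrix and $({\rm tr}\,Y)^2\le r\le1$. Take
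$$
  A_{(Y,r)}(x_0,a,b)=x_0(Y_{11}+r)+2aY_{12}+bY_{22}.
$$
If $\lambda$ is the least eigenvalue of $\left(\begin{smallmatrix}1&a\\a&b\end{smallmatrix}\right)$, then $\varepsilon(a,b)=\max_{0\le w\le1}(\lambda_-w-w^2)$. One has $\lambda_-\le(a^2-b)_+$, and $\lambda_->0$ when $a^2>b$. Hence \eqref{eq:gadget} holds with $\kappa=1/4$. Without polyhedral amenability, hardness can thus occur for a single uncertain linear inequality.
\end{example}

The classification announced in the introduction can now be completed.

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $(\Omega,Q)$ be a semialgebraic model.
\begin{itemize}
\item[(I)] Every solvable instance satisfies $(\EB)$ if and only if both $\Omega$ and $Q$ are polyhedral.
\item[(II)] The facet tests for $\nu$ and $\nu_\infty$ characterize $(\EB)$ for all solvable instances if and only if $\Omega^+$ and $Q$ are polyhedrally amenable and at least one of $\Omega$, $Q$ is polyhedral.
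\item[(III)] If neither $\Omega$ nor $Q$ is polyhedral, deciding $(\EB)$ for solvable instances is coNP-hard.
\end{itemize}
\end{theorem}

\begin{proof}
Part (III) is Theorem \ref{thm:hard}. For the other parts, fix $q\in Q\setminus\{0\}$ and note that $-q\notin Q$.

(I) If both sets are polyhedral, so is the cone $K$ in the proof of Theorem \ref{thm:robust}, and Hoffman's theorem applies. For the converse, take $C=\{(x_0,x_1):x_0=1\}$.

If $Q$ is not polyhedral, let $A_\omega x=x_0q_0+x_1q_1$. By \eqref{eq:Q}, $S=\{(1,0)\}$, and $q_0+x_1q_1+2x_1^2q_2\in Q$ for small $x_1$.

If $\Omega$ is not polyhedral, let $A_\omega x=(x_0s(\omega)-x_1t(\omega))q$. The points $(\pm\sqrt{s-\mu s^2},s)$, with $s\downarrow0$, show that $S=\{(1,0)\}$. By \eqref{eq:Omega}, $t^2\le\mu's$ on $\Omega$ for some $\mu'$, and so $x_1t-s\le\mu'x_1^2/4$.

In both cases $\nu(1,x_1)=O(x_1^2)$, and $(\EB)$ fails.

(II) Sufficiency is Theorem \ref{thm:robust}. For necessity, suppose that the tests characterize $(\EB)$.

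Assume that neither set is polyhedral, and take the matrices \eqref{eq:A} with $C=\{1\}\times W$. Then
$$
  S=\{(1,a,b):1\le a\le2,\ a^2\le b\le5\}.
$$
On $\ri S$, and on the relative interiors of the three facets of $S$, one has $a^2<b$. At such points $\Lambda(x)\subseteq\Tang{x}{C}=\Tang{x}{S}$. Since $C^\infty=\{0\}$, both tests are passed. Yet \eqref{eq:gadget} shows that $(\EB)$ fails along $(1,1,1-\theta)$ as $\theta\downarrow0$. This contradiction proves that one of the two sets is polyhedral.

Now let $K$ be $Q$ or $\Omega^+$, and let $F$ be a face of $K$. The cone $F=K\cap\spn F$ is semialgebraic, so a nonzero polynomial on $\spn F$ vanishes on its relative boundary. Each facet of $F$ contributes a linear factor to this polynomial. Hence there are finitely many facets, and their supporting half-spaces in $\spn F$ define a polyhedral cone $P$ with $F\subseteq P\subseteq\spn F$.

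Take $C=P$. If $K=Q$, let $A_\omega x=x$. If $K=\Omega^+$, regard $x$ as an affine function and let $A_\omega x=x(\omega)q$. Using \eqref{eq:omegaplus} in the second case, one finds
$$
  S=F,\qquad\nu=\nu_\infty\asymp\dist{\cdot}{K}+\dist{\cdot}{P}.
$$
At every point of $\ri F$, or of the relative interior of a facet of $F$, one has $\Lambda(x)\subseteq\Tang{x}{P}=\Tang{x}{F}$. The tests are therefore passed, and $(\EB)$ holds. Its restriction to $P$ is the inequality required in Definition \ref{def:pam}.
\end{proof}

The construction \eqref{eq:A} also has a purely geometric consequence. A cone is called proper if it is closed, convex and pointed and has interior points.

\begin{corollary}
Let $K_1$ and $K_2$ be non-polyhedral semialgebraic proper cones. Then the cone of linear maps sending $K_1$ into $K_2$ has a face that is not exposed.
\end{corollary}

\begin{proof}
Let $\Omega$ be a compact base of $K_1$ and let $Q=K_2$. The cone in question is isomorphic to the cone $\mathcal P$ of affine maps sending $\Omega$ into $Q$. Put $\Phi_b(\omega)=A_\omega(1,1,b)$. By Lemma \ref{lem:gadget}, $\Phi_1,\Phi_2\in\mathcal P$, whereas $\Phi_{1-\theta}\notin\mathcal P$ for small $\theta>0$.

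On the other hand, $\Phi_{1-\theta}+\theta^2q_2\in\mathcal P$ for small $\theta>0$. Indeed, its coefficients $y_0=1+\delta s$, $y_1=t$ and $y_2=(1-\theta)s+\theta^2$ satisfy
$$
  y_0y_2-\mu y_2^2-y_1^2\ge(\delta/2-3\mu)s^2-\theta s+\theta^2-2\mu\theta^4\ge(s-\theta/2)^2,
$$
so \eqref{eq:Q} applies.

Let $f$ be a linear functional that is nonnegative on $\mathcal P$ and vanishes at $\Phi_1$. Since $\Phi_{1-\theta}=(1+\theta)\Phi_1-\theta\Phi_2$, one has $-\theta f(\Phi_2)+\theta^2f(q_2)\ge0$ for all small $\theta>0$. Hence $f(\Phi_2)=0$. If the face having $\Phi_1$ in its relative interior were exposed, it would contain $\Phi_2$. It would then contain $\Phi_{1-\theta}$ for small $\theta>0$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:5}

For semialgebraic models built from polyhedrally amenable data, the global error bound property is governed by how many of the two sets $\Omega$ and $Q$ are non-polyhedral. With none, it is automatic. With one, it is equivalent to a first-order condition on the faces of codimension zero and one of the solution set and of its recession cone. With two, it is coNP-hard to recognize. In the last case, unless ${\rm P}={\rm NP}$, no necessary and sufficient condition can be checked in polynomial time. This includes the condition $\tau_{\mathcal U}>0$ of \cite{Ud}.

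Two limitations should be stated. First, the cost in Remark \ref{rem:cost} is measured in exact convex feasibility problems, and no claim is made about their bit complexity. Second, the complexity is not classified when one set is polyhedral and the other fails to be polyhedrally amenable. In that case Theorem \ref{thm:tri} shows that the facet test is not exact, and Example \ref{ex:spec} shows that hardness can occur. It remains open exactly which of those models are hard.

\end{document}
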